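\documentclass{amsart}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gp}{\operatorname{gp}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title[Geometric versus semidefinite programming]{When the geometric programming bound for a polynomial equals the semidefinite programming bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Geometric programming, Lasserre hierarchy, sparse polynomials, parity equations, sharp threshold}
\subjclass[2020]{Primary 90C23; Secondary 14P10, 90C22, 05C80}

\begin{abstract}
The Ghasemi--Marshall lower bound for a polynomial $f$ on a basic closed semialgebraic set never exceeds Lasserre's bounds. This paper asks when they agree, for data of degree at most $d$, with $d\ge4$ even. If the constraints are strictly feasible, the bound equals Lasserre's bound of degree $w$ whenever a system of parity equations, read off from the signs of the coefficients, has no refutation of width $w$. On a product of hyperellipsoids the converse holds, provided that $f$ satisfies a connectedness condition and, if $w>d$, that no $x_i^d$ has a positive coefficient. For a random polynomial with $n$ variables and about $t$ terms on such a product, with $d$ and $w$ fixed, the two bounds are exactly equal with probability tending to $1$ if $t=o(n^{d/2})$. For $t\sim cn^{d/2}$ the limiting probability of equality is determined for all $c$ except one critical value, where it jumps to $0$. When the hyperellipsoids have equal dimensions, the relative error with respect to Lasserre's bound of degree $d$ has a sharp threshold, which is found in closed form. For quartics it is $t=\frac{5-2\sqrt6}{12}\,n^2$.
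\end{abstract}

\maketitle

\section{Introduction}

Fix an even integer $d=2h\ge 4$ and polynomials $f,g_1,\dots,g_m\in\mathbb{R}[x_1,\dots,x_n]$ of degree at most $d$. Write $\g=(g_1,\dots,g_m)$, and let $K_\g$ be the set on which all the $g_j$ are nonnegative. For each even $w\ge d$, Lasserre's semidefinite program \cite{Las} gives the lower bound
\[
f^{(w)}_{\sos,\g}:=\sup\Big\{a : f-a=\sigma_0+\sum_{j=1}^m\sigma_jg_j\Big\}
\]
for $f$ on $K_\g$, where the $\sigma_j$ are sums of squares and each summand has degree at most $w$. Building on \cite{FK}, \cite{GM1} and \cite{GLM}, Ghasemi and Marshall \cite{GM2} introduced a bound
\[
s(f,\g)\le f^{(d)}_{\sos,\g}\le f^{(d+2)}_{\sos,\g}\le\cdots
\]
whose cost is governed by the number of terms. They showed that a single geometric program computes it when $K_\g$ is a \emph{product of hyperellipsoids}. By this we shall mean that
\begin{equation}\label{prod}
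g_j=1-\sum_{i\in I_j}x_i^d,\qquad j=1,\dots,m,
\end{equation}
for a partition $I_1,\dots,I_m$ of $\{1,\dots,n\}$.

The basic question about $s(f,\g)$ is how much accuracy is given up for its speed. In \cite[Table 3]{GM2} this is measured, for random polynomials with $t$ terms in at most $10$ variables, by the relative error
\begin{equation}\label{R}
R:=\frac{-s(-f,\g)-s(f,\g)}{-(-f)^{(d)}_{\sos,\g}-f^{(d)}_{\sos,\g}}\ \ge 1 .
\end{equation}
The averages reported there lie between $1.04$ and $11.9$, and tend to be better for small $t$ and for large $n$. See \cite{SdW} for related experiments. The large sparse problems for which the method is intended cannot be tested in this way, because the semidefinite program cannot be solved. On the theoretical side, bounds of both kinds are known to be exact under suitable sign conditions, which say in essence that all terms other than the constant and the $x_i^d$ are negative on one orthant; see \cite{FK}, \cite{HLQ} and \cite{MCW}. A random polynomial loses this property once $t/n$ is large.

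This paper shows that, in a far larger range, no accuracy is given up at all. The reason is as follows. Geometric programming proceeds as if every term could take its worst sign at the same time. That assumption is a system of linear equations over $\mathbb{F}_2$, and semidefinite programming can do better only if it can see that the system is contradictory.

The first main result is a criterion for equality. If the constraints are strictly feasible and the system has no refutation of width $w$, then $s(f,\g)=f^{(w)}_{\sos,\g}$ (Theorem \ref{suff}). For polynomials which are connected in the sense of Section 3, the converse holds on products of hyperellipsoids, assuming for $w>d$ that no $x_i^d$ has a positive coefficient. It also holds on $\mathbb{R}^n$ if $w=d$ and the bound is finite (Theorem \ref{nec}).

The remaining results concern random polynomials, with $t$ terms on average, on products of hyperellipsoids, as $n\to\infty$. Theorem \ref{sparse} gives equality with high probability for $1\le t\le(n^{1-\gamma}/w)^{d/2}$, where $\gamma>0$ is fixed and $d,w$ may grow with $n$. For fixed $d$ and $w$, Theorem \ref{law} gives equality for all $t=o(n^{d/2})$, and determines the limiting probability of equality for $t\sim cn^{d/2}$, except at one critical $c$ where this probability is discontinuous. Finally, for fixed $d$ and blocks $I_j$ of equal size, Theorem \ref{threshold} shows that $R\to1$ if $c<c_d$ and that $R$ stays away from $1$ if $c>c_d$, where
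\begin{equation}\label{cd}
c_d:=\frac{h!}{d!}\big(\sqrt{\kappa}-\sqrt{\kappa-1}\big)^2,\qquad \kappa:=\frac12\binom{d}{h}.
\end{equation}

The closest earlier work concerns parity equations on $\{\pm1\}^n$. The relation between width and sums of squares is due to Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}. Theorems \ref{suff} and \ref{sparse} adapt their construction and the expansion argument of \cite{BSW}. The number of random equations needed for a sum of squares refutation is known up to logarithmic factors from \cite{KMOW} and \cite{RRS}, and the logarithms have recently been removed; see \cite{SH} and \cite{XOR}. Those estimates leave constant factors undetermined, whereas Theorems \ref{law} and \ref{threshold} require the exact constants. Our use of minimal witnesses follows work on bootstrap percolation \cite{AL}, \cite{BBM}, where a sharp threshold given by counting tree-like witnesses was found in \cite{BKKP}. Other borrowed ideas are credited where they occur.

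\section{The two bounds}

We use the notation of \cite{GM2}. The coefficient of $x_i^d$ in $f=\sum f_\alpha\x^\alpha$ is written $f_{d,i}$. The set $\Omega(f)$ consists of the exponents of the nonzero terms other than the constant and the $x_i^d$, and $\Delta(f)$ consists of those $\alpha\in\Omega(f)$ for which $f_\alpha\x^\alpha$ is not a square. One puts $f_{\gp}:=f(0)-\rho$, where $\rho$ is the value of the program
\begin{equation}\label{gp}
\left\{\begin{array}{ll}
\text{Minimize}&\sum\limits_{\alpha\in\Delta(f),\,|\alpha|<d}(d-|\alpha|)\Big[\big(\frac{f_\alpha}{d}\big)^d\big(\frac{\alpha}{\mathbf z_\alpha}\big)^\alpha\Big]^{1/(d-|\alpha|)}\\[3mm]
\text{s.t.}&\sum\limits_{\alpha\in\Delta(f)}z_{\alpha,i}\le f_{d,i}\ \text{ for all }i,\qquad
\big(\frac{\mathbf z_\alpha}{\alpha}\big)^\alpha\ge\big(\frac{f_\alpha}{d}\big)^d\ \text{ if }|\alpha|=d,
\end{array}\right.
\end{equation}
in unknowns $\mathbf z_\alpha\in[0,\infty)^n$, $\alpha\in\Delta(f)$, with the same support as $\alpha$. Then
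\[
s(f,\g):=\sup\{G(\lambda)_{\gp}:\lambda\in[0,\infty)^m\},\qquad G(\lambda):=f-\sum_j\lambda_jg_j .
\]
The inequality $s(f,\g)\le f^{(d)}_{\sos,\g}$ is proved in \cite[Section 3]{GM2}.

For $u\in[0,\infty)^n$ define
\[
f^\flat(u):=f(0)+\sum_{i=1}^nf_{d,i}u_i-\sum_{\alpha\in\Delta(f)}|f_\alpha|\,u^{\alpha/d}.
\]
This function is convex, and $f(\x)\ge f^\flat(x_1^d,\dots,x_n^d)$. The two lemmas of this section are known in substance; compare \cite{FK}, \cite{MCW} and \cite{Rez}.

\begin{lemma}\label{flat}
$f_{\gp}=\inf_{u\ge0}f^\flat(u)$.
\end{lemma}

\begin{proof}
Let $\psi_\alpha(u)=-|f_\alpha|u^{\alpha/d}$ and $\psi_0(u)=0$ on the orthant, and let these functions be $+\infty$ elsewhere. The conjugate of their sum is the infimal convolution of their conjugates \cite[Theorem 16.4]{Roc}. Evaluating at $-(f_{d,i})_i$ gives
\[
f(0)-\inf f^\flat=\inf\Big\{\sum_{\alpha\in\Delta(f)}\psi^*_\alpha(-\mathbf z_\alpha):\sum_\alpha z_{\alpha,i}\le f_{d,i}\text{ for all }i\Big\}.
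\]
Now $\psi_\alpha^*(-\mathbf z)=\sup_{u\ge0}(|f_\alpha|u^{\alpha/d}-\mathbf z\cdot u)$ is infinite unless $\mathbf z\ge0$ and $z_i>0$ whenever $\alpha_i>0$, and the other coordinates of $\mathbf z$ may then be set to $0$. By the weighted arithmetic-geometric mean inequality, it equals the corresponding summand in (\ref{gp}) if $|\alpha|<d$. If $|\alpha|=d$, it is $0$ or $\infty$ according as the corresponding constraint holds or fails.
\end{proof}

In the case (\ref{prod}), Lemma \ref{flat} and Lagrange duality for convex programs give
\begin{equation}\label{sP}
s(f,\g)=\min_{u\in P}f^\flat(u),\qquad P:=\Big\{u\ge0:\sum_{i\in I_j}u_i\le1,\ j=1,\dots,m\Big\}.
\end{equation}

Call a linear functional $L$ on the polynomials of degree at most $w$ \emph{feasible} if $L(1)=1$, $L(q^2)\ge0$ and $L(g_jq^2)\ge0$ whenever the degrees permit. Every feasible $L$ satisfies $f^{(w)}_{\sos,\g}\le L(f)$. If $m=0$ or (\ref{prod}) holds, averaging over a small ball is a strictly feasible functional, so $f^{(w)}_{\sos,\g}=\inf_LL(f)$ by semidefinite duality.

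We often make monomials homogeneous by means of an extra variable $x_0:=1$. The unit vectors are denoted by $e_i$.

\begin{lemma}\label{holder}
If $L$ is feasible, $2k\le w$ and $|\alpha|\le2k$, then
\[
|L(\x^\alpha)|\le\prod_{i=1}^nL(x_i^{2k})^{\alpha_i/2k}.
\]
In particular $L(f)\ge f^\flat(u)$, where $u_i:=L(x_i^d)$.
\end{lemma}

\begin{proof}
After rescaling the variables, it is enough to show that $L(x_i^{2k})\le1$ for all $i$ implies $|L(\x^\alpha)|\le1$. Put $y(\beta):=L(\x^{2\beta})$ for $\beta\in\mathbb{N}^{n+1}$, $|\beta|=k$. If $i\neq j$ lie in the support of $\beta$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
y(\beta)^2\le y(\beta+e_i-e_j)\,y(\beta-e_i+e_j).
\end{equation}
So a maximizer of $y$ with $\sum\beta_i^2$ as large as possible has the form $ke_i$. Thus $y\le1$, and one more use of Cauchy--Schwarz finishes the proof.
\end{proof}

\section{A criterion for equality}

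For $\alpha\in\mathbb{N}^n$ let $S_\alpha$ be the set of $i$ with $\alpha_i$ odd, with $0$ adjoined if this is needed to make $|S_\alpha|$ even. Then $S_{\alpha+\beta}=S_\alpha\sd S_\beta$, and $|\alpha|\le w$ implies $|S_\alpha|\le w$. An \emph{equation} is a pair $(S,\eps)$ with $S\subseteq\{0,\dots,n\}$ of even size and $\eps=\pm1$. It stands for the condition $\prod_{i\in S}\sgn x_i=\eps$. Put $g_0:=-f$ and
\[
E(f,\g):=\big\{(S_\alpha,\sgn(g_j)_\alpha):0\le j\le m,\ \alpha\in\Omega(g_j)\big\}.
\]
If $m=0$ or (\ref{prod}) holds, only $f$ contributes, and we write $E(f)$.

The equations \emph{derivable in width $w$} from a system $E$ form the smallest set which contains $E$ and $(\emptyset,1)$ and is closed under the rule
\[
(S,\eps),\ (T,\eps')\ \longmapsto\ (S\sd T,\eps\eps')\qquad\text{if }|S\sd T|\le w .
\]
We call $E$ \emph{$w$-consistent} if $(\emptyset,-1)$ is not derivable in width $w$.

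\begin{thm}\label{suff}
Assume that $g_1,\dots,g_m$ are all positive at some point. If $E(f,\g)$ is $w$-consistent, then $s(f,\g)=f^{(w)}_{\sos,\g}$.
\end{thm}

\begin{proof}
Consistency implies that $\Omega(-g_j)=\Delta(-g_j)$ for $0\le j\le m$, and that no exponent in these sets occurs with opposite signs in two of the $g_j$. Hence $G(\lambda)^\flat=f^\flat+\sum_j\lambda_j(-g_j)^\flat$. If all $g_j(\x)>0$, then $(x_1^d,\dots,x_n^d)$ is a Slater point for the convex constraints $(-g_j)^\flat\le0$. By Lemma \ref{flat} and Lagrange duality,
\[
s(f,\g)=\inf\{f^\flat(u):u\ge0,\ (-g_j)^\flat(u)\le0,\ j=1,\dots,m\}.
\]
Take any $u$ satisfying these constraints. Put $\chi(S):=\eps$ if $(S,\eps)$ is derivable, and $\chi(S):=0$ if neither $(S,1)$ nor $(S,-1)$ is. This is well defined, and
\begin{equation}\label{chi}
\chi(S\sd T)=\chi(S)\chi(T)\qquad\text{if }\chi(T)\ne0\text{ and }|S|,|S\sd T|\le w.
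\end{equation}
Define $L(\x^\alpha):=u^{\alpha/d}\chi(S_\alpha)$ for $|\alpha|\le w$. By (\ref{chi}), the condition $\chi(S_{\beta+\beta'})\neq0$ is an equivalence relation on the exponents of degree at most $w/2$. On the class of $\beta_0$ we have $\chi(S_{\beta+\beta'})=\chi(S_{\beta+\beta_0})\chi(S_{\beta'+\beta_0})$. So $L(q^2)$ is a sum of squares of real numbers, one for each class. Also by (\ref{chi}),
\[
L(g_jq)=-(-g_j)^\flat(u)\,L(q)\qquad\text{if }\deg(g_jq)\le w,\quad 0\le j\le m.
\]
Therefore $L$ is feasible and $f^{(w)}_{\sos,\g}\le L(f)=f^\flat(u)$. Taking the infimum over $u$ gives $f^{(w)}_{\sos,\g}\le s(f,\g)$.
\end{proof}

Call $f$ \emph{connected} if the supports of the homogenized exponents $(d-|\alpha|,\alpha)$, $\alpha\in\Delta(f)$, form a connected hypergraph on the vertex set $\{0,\dots,n\}$.

\begin{thm}\label{nec}
Let $f$ be connected, and assume one of the following:

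(a) $m=0$, $w=d$ and $f_{\gp}>-\infty$;

(b) $\g$ is given by (\ref{prod}), and either $w=d$ or $f_{d,i}\le0$ for all $i$.

\noindent Then $s(f,\g)=f^{(w)}_{\sos,\g}$ if and only if $E(f)$ is $w$-consistent.
\end{thm}

No relations $x_i^2=1$ are available on $K_\g$. The point of the proof is that equality of the bounds forces such relations on an optimal functional, up to the top degree.

\begin{proof}
In view of Theorem \ref{suff}, assume that the bounds are equal. Put $r:=w/2$.

\emph{Step 1: an optimal $L$ exists.} In case (b), every feasible $L$ has $L(x_i^d)\le1$ and $L(x_i^{2k+d})\le L(x_i^{2k})$ for $2k+d\le w$. By Lemma \ref{holder} the feasible set is compact.

In case (a), let $F$ be the part of $f^\flat$ which is homogeneous of degree $1$. Suppose $F(a)\le0$ for some nonzero $a\ge0$. Put $u_i=\tau a_i$ if $a_i>0$, and $u_i=1$ otherwise. By connectedness, some term involves both a variable in the support of $a$ and one outside it, possibly $x_0$. Hence $f^\flat(u)\le O(1)-C\tau^{1/d}$ as $\tau\to\infty$, with $C>0$, contrary to Lemma \ref{flat}. So $F>0$ away from $0$, and $f^\flat$ is coercive. By Lemma \ref{holder}, the sublevel sets of $L\mapsto L(f)$ are compact.

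Thus there is a feasible $L$ with $L(f)=s(f,\g)$. Put $u_i:=L(x_i^d)$. By Lemma \ref{holder}, $u$ minimizes $f^\flat$ on the orthant in case (a), and on $P$ in case (b). Moreover
\begin{equation}\label{tight}
L(\x^\alpha)=-\sgn(f_\alpha)\,u^{\alpha/d}\ \ (\alpha\in\Delta(f)),\qquad L(\x^\alpha)=0\ \ (\alpha\in\Omega(f)\setminus\Delta(f)).
\end{equation}
All $u_i$ are positive. Otherwise some term involves both a vanishing and a nonvanishing coordinate, where $u_0:=1$. Moving a small distance $\tau$ towards a positive feasible point would then change $f^\flat$ by at most $O(\tau)-C\tau^{1-1/d}<0$. Rescale the variables so that $L(x_i^d)=1$ for all $i$, and put $y(\beta):=L(\x^{2\beta})$.

\emph{Step 2: $y(\beta)=1$ for $|\beta|\le h$.} In this step exponents are homogenized. Call $U\subseteq\{0,\dots,n\}$ \emph{flat} if $y(\beta)=1$ for all $\beta$ of degree $h$ supported in $U$. We know that $y\le1$ in degree $h$.

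Let $\alpha\in\Delta(f)$. By (\ref{tight}) and Cauchy--Schwarz, $y(\beta)=1$ for every $\beta\le\alpha$ of degree $h$. By (\ref{cs}), the value $1$ persists when a unit is moved between two nonzero coordinates. Every $\beta'$ of degree $h$ supported in the support of $\alpha$ is reached by such moves from some $\beta\le\alpha$ whose support contains that of $\beta'$. So the support of $\alpha$ is flat.

Now let $U,U'$ be flat and $k\in U\cap U'$. If $i\in U$ and $\beta$ has degree $h-2$ and support in $U$, then $\x^\beta(x_i^2-x_k^2)$ has square of $L$-value $0$. Hence, in a monomial of degree $d$ with at least $h$ factors from $U$, a factor $x_i^2$ with $i\in U$ may be replaced by $x_k^2$ without changing the value of $L$. A square monomial of degree $d$ supported in $U\cup U'$ has at least $h$ factors from one of the two sets, say from $U$. The replacements turn it into a square monomial supported in $U'$. So $U\cup U'$ is flat. By connectedness, $\{0,\dots,n\}$ is flat.

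\emph{Step 3: the relations.} We return to exponents in $\mathbb{N}^n$ and claim that
\begin{equation}\label{bool}
L(\x^\beta x_i^2)=L(\x^\beta)\qquad\text{for }|\beta|\le w-2 .
\end{equation}
By Cauchy--Schwarz it suffices to show that
\begin{equation}\label{null}
L\big((\x^\beta(x_i^2-1))^2\big)=y(\beta+2e_i)-2y(\beta+e_i)+y(\beta)
\end{equation}
vanishes for $|\beta|\le r-2$. For $w=d$ this follows from Step 2, so let $w>d$.

Suppose $y=1$ in degrees up to $k$, where $h\le k\le r-2$. Then (\ref{null}) vanishes for $|\beta|\le k-2$, so (\ref{bool}) holds for $|\beta|\le k-2+r$, and in particular for $|\beta|\le2k$. Hence $y=1$ in degree $k+1$. By induction, $y=1$ in degrees up to $r-1$.

For degree $r$ we use the constraints. Since $f_{d,i}\le0$, the function $f^\flat$ is strictly decreasing in each coordinate on the open orthant, so $\sum_{i\in I_j}u_i=1$ for every $j$. Let $k\in I_j$ and $\beta=(r-h)e_k$. In the rescaled variables, $L(g_j\x^{2\beta})\ge0$ reads
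\[
\sum_{i\in I_j}u_i\,y(\beta+he_i)\le1 .
\]
But $y(\beta+he_i)\ge y(\beta+(h-1)e_i)^2/y(\beta+(h-2)e_i)=1$ for each $i$. So equality holds throughout, and $y(re_k)=1$. By Lemma \ref{holder}, $y\le1$ in degree $r$. Thus (\ref{null}) is nonpositive, hence zero.

\emph{Step 4: consistency.} By (\ref{bool}) every square monomial has $L$-value $1$, so $\Omega(f)=\Delta(f)$ by (\ref{tight}). Write $\x^S:=\prod_{i\in S}x_i$. Then $L(\x^S)=\eps$ for all $(S,\eps)\in E(f)$, and we show that the derivation rule preserves this property.

Suppose it holds for $(S,\eps)$ and $(T,\eps')$, and that $|S\sd T|\le w$. Any two of the sets $A=S\setminus T$, $B=S\cap T$, $C=T\setminus S$ have at most $2r$ elements together. If one of them has more than $r$ elements, remove the surplus from it and adjoin the surplus to both of the others. Now $|A|,|B|,|C|\le r$, $A\sd B=S$ and $B\sd C=T$. By (\ref{bool}), $\x^A-\eps\x^B$ and $\x^B-\eps'\x^C$ are null for the seminorm $L(q^2)^{1/2}$. Hence so is $\x^A-\eps\eps'\x^C$, which means $L(\x^{S\sd T})=\eps\eps'$. Since $L(1)=1$, the equation $(\emptyset,-1)$ is not derivable.
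\end{proof}

\section{Sparse random polynomials}

A \emph{random polynomial} $f$ with parameter $t=t(n)$ is obtained as follows. Each monomial of degree at most $d$ occurs independently with probability $p=t/\binom{n+d}{d}$. The coefficients are drawn independently from a fixed bounded symmetric distribution with no atom at $0$, for example the uniform distribution on $[-10,10]$. We write \emph{whp} for ``with probability tending to $1$ as $n\to\infty$''.

A \emph{term} is an element $\alpha\in\Omega(f)$, and its sign is $\eps_\alpha:=-\sgn f_\alpha$. For a set $X$ of terms, let $\partial X$ be the symmetric difference of the $S_\alpha$, $\alpha\in X$, and let $\eps(X):=\prod_{\alpha\in X}\eps_\alpha$. A \emph{derivation} in a set $W$ of terms is a sequence of subsets of $W$, called \emph{lines}. Each line $X$ must satisfy $|\partial X|\le w$, and must be empty, a singleton, or the symmetric difference of two earlier lines. An equation is derivable from $E(f)$ in width $w$ exactly when it equals $(\partial X,\eps(X))$ for a line $X$ of a derivation in $\Omega(f)$.

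\begin{thm}\label{sparse}
Fix $\gamma>0$. Let the even integers $4\le d\le w$ depend arbitrarily on $n$, and let $1\le t\le(n^{1-\gamma}/w)^{d/2}$. Then whp $E(f)$ is $w$-consistent, and so $s(f,\g)=f^{(w)}_{\sos,\g}$ on every product of hyperellipsoids.
\end{thm}

\begin{proof}
Put $M:=\lceil4w/(\gamma h)\rceil$ and let $\ell\le2M$, so that $h\ell=O(w)=o(n)$. Fix $S$. If $|X|=\ell$ and $\partial X=S$, the product of the homogenized monomials in $X$ is $\x^S$ times a square. There are at most $\binom{n+h\ell}{h\ell}\le(2en/(h\ell))^{h\ell}$ such products, and each has at most $\ell^{d\ell}$ factorizations into $\ell$ monomials. Since $p\le t(d/n)^d$, the expected number of such $X$ is at most
\[
\big[t\,(8eh\ell/n)^h\big]^\ell\le n^{-\gamma h\ell/2}
\]
for large $n$. There are at most $(n+2)^w$ sets $S$ with $|S|\le w$. So whp no $X$ with $M<|X|\le2M$ has $|\partial X|\le w$, and no $X$ with $1\le|X|\le M$ has $\partial X=\emptyset$. By induction every line of a derivation then has at most $M$ terms, and $(\emptyset,-1)$ cannot be derived. Now apply Theorem \ref{suff}.
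\end{proof}

\section{The critical range}

From now on $d$ and $w$ are fixed, $t/n^h\to c\in[0,\infty)$, and $z:=d!\,c$. Thus $pn^h\to z$.

A multigraph has \emph{width} at most $w$ if its vertices can be identified with the leaves of a tree, with inner nodes of degree $3$, in such a way that at most $w$ edges join the two sides of any tree edge.\footnote{This is usually called carving width. Loops play no role, and a single vertex has width $0$.} This property passes to subgraphs and to disjoint unions.

A \emph{diagram} is a $d$-regular multigraph $\Gamma$ on $\{1,\dots,\ell\}$ of width at most $w$, where loops are allowed and count twice towards the degree. Its weight is $\omega(\Gamma):=\prod_{v\le v'}1/\nu_{vv'}!$, where $\nu_{vv'}$ is the number of edges joining $v$ and $v'$, or the number of loops if $v=v'$. Define
\[
\Phi_0(z):=\sum_{\ell\ge1}\frac{z^\ell}{\ell!}\sum_{\substack{\Gamma\text{ connected}\\ \text{on }\{1,\dots,\ell\}}}\omega(\Gamma),\qquad \Phi(z):=\Phi_0(z)-\frac{z^2}{2\cdot d!}.
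\]
The subtraction removes the diagram made of two vertices and $d$ parallel edges. For $d=4$, for instance, $\Phi(z)=z/2+z^2/4+\cdots$. Let $z_{d,w}$ be the radius of convergence of $\Phi$.

\begin{thm}\label{law}
(1) $0<z_{d,w}<\infty$ and $\Phi(z_{d,w})<\infty$.

(2) For any sequence of products of hyperellipsoids,
\[
\lim_{n\to\infty}\Pr\big[s(f,\g)=f^{(w)}_{\sos,\g}\big]=\begin{cases}e^{-\Phi(z)/2}&\text{if }z<z_{d,w},\\ 0&\text{if }z>z_{d,w}.\end{cases}
\]
The probability that $E(f)$ is $w$-consistent has the same limit.
\end{thm}

In particular the limit is $1$ if $t=o(n^{d/2})$, and it has a jump at $z_{d,w}$.

The difficulty in the proof is that a derivation may use terms many times and cancel them later. The next three lemmas show that it gains almost nothing by doing so. For a set $X$ of terms let $V(X):=\bigcup_{\alpha\in X}S_\alpha$. Let the \emph{degree} $\deg_Xi$ be the number of $\alpha\in X$ with $i\in S_\alpha$, and put
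\[
\delta(X):=2|V(X)|-\sum_{\alpha\in X}|S_\alpha|=\sum_{i\in V(X)}(2-\deg_Xi).
\]
This function is submodular, and we use it in the manner of Hrushovski's predimension \cite{Hru}. Note that $\delta(X)\le|\partial X|$, with equality exactly when all degrees are at most $2$. A variable of degree $2$ will be regarded as an edge joining the two terms which contain it.

A homogenized monomial is $\x^{S_\alpha}$ times the square of a monomial of degree $h-|S_\alpha|/2$. So a given pattern of incidences between $\ell$ terms and their variables is realized by at most $(n+1)^{h\ell+\delta/2}$ sets of monomials. Counting patterns, we get
\begin{equation}\label{crude}
\mathbb{E}\,\#\{X:|X|=\ell,\ \delta(X)\le k\}\le(C\ell^d)^\ell(n+1)^{k/2}.
\end{equation}
Here and below, $C$ denotes constants independent of $n$, $\ell$ and $k$.

\begin{lemma}\label{retract}
If $|\partial(X\cap Z)|>|\partial X|$, then $\delta(Z\cup X)<\delta(Z)$.
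\end{lemma}

\begin{proof}
Let $a:=\sum_{\alpha\in X\setminus Z}|S_\alpha\cap V(Z)|$, and let $b$ be the number of variables outside $V(Z)$ which have degree $1$ in $X\setminus Z$. Then $|\partial X|\ge|\partial(X\cap Z)|-a+b$, so $a>b$. On the other hand, $\delta(Z\cup X)-\delta(Z)\le b-a$.
\end{proof}

\begin{lemma}\label{tangle}
Suppose that the vertex set $V$ of a multigraph can be built from singletons by symmetric differences, and that at most $w$ edges leave each set used. Then the multigraph has width at most $w$.
\end{lemma}

\begin{proof}
We use the duality theorem of Robertson and Seymour \cite{RS} for symmetric submodular functions (see also \cite{GGRW}), applied to the cut function. It says that if the width exceeds $w$, then there is a family $\mathcal T$ of subsets of $V$, called a tangle, with three properties. If at most $w$ edges leave $X$, then $X$ or $V\setminus X$ is in $\mathcal T$. No three members, distinct or not, cover $V$. No member is the complement of a singleton.

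All the singletons used therefore lie in $\mathcal T$. If $X,Y\in\mathcal T$ and at most $w$ edges leave $X\sd Y$, then $X\sd Y\in\mathcal T$, because $X$, $Y$ and $V\setminus(X\sd Y)$ cover $V$. By induction $V\in\mathcal T$, which is impossible.
\end{proof}

Call $W$ a \emph{witness} for an equation if some derivation in $W$ produces that equation.

\begin{lemma}\label{witness}
Let $W\neq\emptyset$ be an inclusion-minimal witness for $(S,\eps)$, and let $k:=\delta(W)$. Then $k\le|S|$. Moreover, one can mark variables of total degree at most $9w(w-k+1)$ so that the unmarked variables have degree $2$ and form a multigraph of width at most $w$ on $W$. If $S=\emptyset$ and $k=0$, then no variable need be marked, and $\eps(W)=\eps$.
\end{lemma}

\begin{proof}
Fix a derivation in $W$ whose last line $X_0$ gives $(S,\eps)$. Put $W_0:=X_0$, so that $\delta(W_0)\le|S|$. Suppose $W_i$ has been defined. If $|\partial(X\cap W_i)|\le w$ for every line $X$, then the intersections form a derivation in $W_i$ ending with $X_0$. In that case $W_i=W$ by minimality, and we stop. Otherwise choose a line $X_{i+1}$ violating this inequality, and put $W_{i+1}:=W_i\cup X_{i+1}$. Then $\delta(W_{i+1})<\delta(W_i)$ by Lemma \ref{retract}. It follows that
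\[
W=X_0\cup\dots\cup X_j\qquad\text{with }0\le j\le |S|-k .
\]
Put $a:=w-k+1\ge j+1$. Partition $W$ into the layers $Y_0:=X_0$ and $Y_i:=W_i\setminus W_{i-1}$. Mark the following variables, degrees being taken in $W$.

(i) Those of degree $1$. Each lies in some $\partial X_i$, so there are at most $wa$ of them.

(ii) Those of degree at least $3$. The sum of $\deg i-2$ over these is at most $wa-k\le2wa$, so their total degree is at most $6wa$.

(iii) Those of degree $2$ which join layers $Y_i$ and $Y_{i'}$ with $i<i'$. Such a variable lies in $\partial X_i$, so their total degree is at most $2wa$.

The unmarked variables form a disjoint union of multigraphs on the layers. Intersect the derivation with $Y_i$. The line $X_i$ becomes $Y_i$, and each edge of this layer leaving $X\cap Y_i$ belongs to $\partial X$. By Lemma \ref{tangle}, each layer has width at most $w$.

If $S=\emptyset$ and $k=0$, then $j=0$ and $W=X_0$. Since $\delta(W)=|\partial W|=0$, all degrees equal $2$, and nothing is marked.
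\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
(1) A diagram is determined by a rooted binary tree with $\ell$ labelled leaves, together with a bounded amount of data at each node. At a leaf this is the number of loops. At an inner node it is a partial matching between the at most $w$ edges leaving one child and those leaving the other. So there are at most $C^\ell\ell!$ diagrams, and $z_{d,w}>0$.

A \emph{strand} is either a plain edge, or a connected diagram in which one edge or loop has been cut open, the two loose ends being labelled $1$ and $2$. Weight strands by $\prod1/\nu_{vv'}!$, ignoring the loose ends, and let $\Psi(z)=1+\cdots$ be their exponential generating function. The strands coming from $\Gamma$ have total weight between $h\ell\,\omega(\Gamma)$ and $d\ell\,\omega(\Gamma)$. So $\Psi$ dominates $\Phi$ and has the same radius of convergence.

Replacing an edge of a diagram by a strand keeps the width at most $w$. Indeed, in each of the two trees, subdivide a tree edge on the path between the ends of the edge that is cut, and join the two new nodes. (For a cut loop, subdivide the tree edge at its vertex, and use $d\le w$. A one-vertex strand is attached as a leaf.)

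Now take two vertices $v,v'$ with $h-2$ loops each. Attach loose end $1$ to $v$, join $v$ to $v'$ by three strands, and let a fourth strand lead from $v'$ to loose end $2$. The result is a strand. It determines its constituents, because $v'$ is the only other vertex joined to $v$ by three edge-disjoint paths. Hence $\Psi\ge az^2\Psi^4$ coefficientwise, with $a=1/(6\,(h-2)!^2)$. For $0<z<z_{d,w}$ this gives $1\le\Psi(z)\le(az^2)^{-1/3}$. Both remaining assertions of (1) follow.

(2) \emph{Reduction to consistency.} Since $(n+1)p\to0$, whp $f$ has no constant term and no term $x_i^d$. If $c>0$, then whp $f$ is also connected. Indeed, for $U\subseteq\{0,\dots,n\}$ of size $k\le(n+1)/2$, the probability that no squarefree homogenized monomial of $f$ has exactly one variable in $U$ is at most $\exp(-kn^{h-1}/C)$, and a union bound applies. By Theorem \ref{nec}, or Theorem \ref{suff} if $c=0$, it suffices to prove the statement about consistency.

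\emph{Small refutations.} A \emph{copy} is a nonempty set $X$ of terms in which every variable of $V(X)$ has degree $2$, and whose multigraph is connected and of width at most $w$. Adding loops to make this multigraph $d$-regular gives a diagram. To realize a given diagram $\Gamma$ by an ordered list of monomials, one chooses distinct variables for the edges and a square factor at each vertex. This can be done in $(1+o(1))\,\omega(\Gamma)n^{h\ell}$ ways. The monomials are distinct for almost all choices, except for the diagram omitted from $\Phi$, where they never are. So the expected number of copies with $\ell$ terms tends to the term of degree $\ell$ in $\Phi(z)$.

Two different copies which share a term cannot both be components of a multigraph on their union, so some variable has degree at least $3$ there. Thus any family of distinct copies which are not pairwise disjoint has a union with $\delta<0$. By (\ref{crude}), such families contribute $o(1)$ to the factorial moments of the number of copies of bounded size. Disjoint copies have independent uniform signs. Consequently, for fixed $\ell_0$, the number of copies $X$ with $|X|\le\ell_0$ and $\eps(X)=-1$ is asymptotically Poisson. Its mean is $\Phi_{\le\ell_0}(z)/2$, where $\Phi_{\le \ell_0}$ is the truncated series.

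Such a copy yields $(\emptyset,-1)$, by taking unions along its tree. Letting $\ell_0\to\infty$, the upper limit of the probability of consistency is at most $e^{-\Phi(z)/2}$. This is $0$ for $z>z_{d,w}$.

\emph{No other refutations for $z<z_{d,w}$.} Write $\exp\Phi_0(z)=\sum a_\ell z^\ell$, so that $\ell!\,a_\ell$ is the total weight of all diagrams on $\ell$ vertices. Put $z_n:=p(n+d)^h\to z$. There is $\theta<1$ with $a_\ell z_n^\ell\le C\theta^\ell$ for all $\ell$ and all large $n$. We claim that the expected number of minimal witnesses $W$ with $|W|=\ell$ and $\delta(W)=k$ is at most
\begin{equation}\label{first}
C\theta^\ell\,(n+d)^{k/2}\,(C\ell^3)^{9w(w-k+1)} .
\end{equation}
Order $W$ and apply Lemma \ref{witness}. Let $H$ be the multigraph of unmarked variables and $b$ the total degree of the marked ones. The incidences of the marked variables can be specified in at most $(d\ell^2)^b$ ways. Given these and $H$, the number of lists of monomials is at most
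\begin{equation}\label{lists}
(n+d)^{h\ell+k/2}\prod_{v<v'}\frac1{\nu_{vv'}(H)!}\prod_v\frac1{j_v!},
\end{equation}
where $2j_v$ is the degree of the square factor at $v$.

Every vertex of odd degree in $H$ contains a marked variable. Pair these vertices by edge-disjoint paths in the tree of $H$; a pairing of least total length will do. A tree edge is used only if the corresponding cut of $H$ is odd, and hence at most $w-1$, since $w$ is even. So joining the pairs by new edges, and then adding loops, produces a diagram $\Gamma$. For given $b$, each $\Gamma$ arises from at most $(2\ell)^b$ multigraphs $H$. The product of the reciprocal factorials in (\ref{lists}) is at most $C^b\omega(\Gamma)$. Sum over $\Gamma$ and over $b\le9w(w-k+1)$, and multiply by $p^\ell/\ell!$. This gives (\ref{first}). The case $b=0$ also shows that the expected number of copies with $\ell$ terms is at most $C\theta^\ell$.

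Choose $M=O(\log n)$ with $\theta^M\le n^{-w}$. For $\ell\le2M$ we have $(C\ell^3)^{9w}=n^{o(1)}$, so (\ref{first}) decreases geometrically as $k$ decreases from $w$. Summing, we find that whp there is no minimal witness with $M<|W|\le2M$, and none with $|W|\le M$ and $\delta(W)<0$.

The least size of a witness is subadditive under the derivation rule. So, by induction, every derivable equation then has a witness with at most $M$ terms. A smallest witness for $(\emptyset,-1)$, if there is one, must have $\delta=0$. By Lemma \ref{witness} it is a disjoint union of copies, one of which has sign $-1$. The probability that some copy has more than $\ell_0$ terms is $O(\theta^{\ell_0})$. Hence the lower limit of the probability of consistency is at least $e^{-\Phi_{\le\ell_0}(z)/2}-O(\theta^{\ell_0})$. Let $\ell_0\to\infty$.
\end{proof}

\begin{exm}
Let $\Gamma$ be a connected $d$-regular simple graph with edges labelled $0,\dots,n$. Let $f=-\sum_v\eps_v\prod_{i\ni v}x_i$, where $x_0=1$, $\eps_v=\pm1$ and $\prod_v\eps_v=-1$. The only nonempty set of terms with empty boundary is the set of all terms. By Theorem \ref{nec} and Lemma \ref{tangle}, on any product of hyperellipsoids, the least $w$ with $f^{(w)}_{\sos,\g}>s(f,\g)$ is exactly the width of $\Gamma$.
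\end{exm}

\begin{rem}\

(1) Theorems \ref{sparse} and \ref{law} also give equality for other constraints. Distribute the terms of a random polynomial in any way among $f,-g_1,\dots,-g_m$, and add arbitrary constants and multiples of the $x_i^d$. This does not change the system of equations. By Theorem \ref{suff}, in the range of Theorem \ref{sparse}, or for fixed $d,w$ and $t=o(n^{d/2})$, whp $s(f,\g)=f^{(w)}_{\sos,\g}$ for every strictly feasible problem obtained in this way.

(2) The bounds do not agree because they are exact. Take coefficients $\pm1$ on $[-1,1]^n$, with $d$ fixed, $t/n\to\infty$ and $t=o(n^{d/2})$. By (\ref{sP}), whp $s(f,\g)\sim-t$. By the Kahane--Salem--Zygmund inequality \cite{Kah}, whp $|f|=O(\sqrt{nt})$ on the cube.
\end{rem}

\section{The threshold for the relative error}

A single refutation need not separate the two bounds by a constant factor. We now determine when $R$ stays away from $1$. Throughout this section $w=d$, and $c_d$ is given by (\ref{cd}).

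\begin{thm}\label{threshold}
Let $f$ be a random polynomial with $d\ge4$ fixed and $t\sim cn^{d/2}$, $0<c<\infty$. Let $\g$ be given by (\ref{prod}), with all blocks $I_j$ of the same size, which may depend on $n$.

(1) If $c<c_d$, then $R\to1$ in probability.

(2) If $c>c_d$, then there is $\eta>0$ such that whp $R\ge1+\eta$.
\end{thm}

This covers both the single hyperellipsoid and the hypercube. For $d=4$ we have $\kappa=3$ and $c_4=(5-2\sqrt6)/12$.

Call a term \emph{main} if it is a product of $d$ distinct variables among $x_1,\dots,x_n$, and identify it with its $d$-set of variables. Define \emph{parquets} recursively. A single main term is a parquet. If $X_1,X_2$ are parquets and $V(X_1)\cap V(X_2)$ is an $h$-element subset of $\partial X_1\cap\partial X_2$, then $X_1\cup X_2$ is a parquet. A parquet with $\ell$ terms has $d$ variables of degree $1$, which form its boundary, and $h(\ell-1)$ variables of degree $2$. The name, and the decomposition into channels used below, come from diagrammatic perturbation theory; see \cite{DM}.

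Let $Y_\ell\cdot(h(\ell-1))!$ be the number of parquets with $\ell$ terms, a prescribed boundary and a prescribed set of other variables. The expected number of parquets with $\ell$ terms in $f$ is at most
\begin{equation}\label{count}
Y_\ell\,(pn^h)^\ell\,n^h/d!,
\end{equation}
and is asymptotic to this for fixed $\ell$.

\begin{lemma}\label{parquet}
(1) A nonempty subset $Z$ of a parquet has $\delta(Z)=|\partial Z|\ge d$. If equality holds, then $Z$ is a parquet.

(2) The series $Y(z):=\sum Y_\ell z^\ell$ has radius of convergence $d!\,c_d$.
\end{lemma}

\begin{proof}
(1) Use induction. If both $Z_i:=Z\cap X_i$ are nonempty, then
\[
|\partial Z|=|\partial Z_1|+|\partial Z_2|-2|V(Z_1)\cap V(Z_2)|\ge2d-2h=d .
\]
Equality forces $Z_1$ and $Z_2$ to be parquets sharing $h$ variables.

(2) A \emph{split} of a parquet $X$ is a partition into two nonempty parts which share exactly $h$ variables. By (1) both parts are parquets, and each contains $h$ elements of $\partial X$. The resulting partition of $\partial X$ is the \emph{channel} of the split. There are $\kappa$ possible channels.

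Two splits cut $X$ into four pieces whose boundaries have total size at most $d+4h=3d$. By (1), one of the pieces is empty. Hence all splits of $X$ have the same channel $\{A,B\}$, and the parts containing $A$ are nested.

Let $X=X_1\cup X_2$ be a split, with $\partial X_1=A\cup A'$ and $\partial X_2=A'\cup B$. We claim that $X_1$ is the smallest part containing $A$ exactly when $X_1$ has no split with channel $\{A,A'\}$. Such a split clearly gives a smaller part. Conversely, let $Z\subsetneq X_1$ be a smaller part, sharing $a\le h$ variables with $X_1\setminus Z$. Then $Z$ contains $h-a$ elements of $A'$, so $|\partial(X_1\setminus Z)|=2a$. By (1), $a=h$, which proves the claim.

Let $\phi(z)$ be the part of $Y(z)$ which counts the parquets with a split in one given channel. We have shown that
\[
Y=z+\kappa\phi,\qquad \phi=(Y-\phi)\,Y/h!,
\]
the factor $1/h!$ accounting for the unordered set $A'$. Eliminating $\phi$ gives
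\[
(\kappa-1)Y^2-(h!-z)Y+h!\,z=0 .
\]
The discriminant has simple zeros at $z=h!(\sqrt\kappa\pm\sqrt{\kappa-1})^2$, and the smaller one is the radius of convergence.
\end{proof}

\begin{lemma}\label{below}
Let $c<c_d$ and $\gamma>0$. For large $n$, with probability at least $1-\gamma$, one can delete at most $\gamma n^h$ main terms so that the remaining main terms are $d$-consistent, whatever their signs.
\end{lemma}

\begin{proof}
Delete every term which lies in a parquet with more than $\ell_0$ terms. Also delete every term which lies in a set $W$ of main terms with $|W|\le2\ell_0$ and $\delta(W)<d$. By (\ref{count}), Lemma \ref{parquet}(2) and (\ref{crude}), the expected number of deletions is at most $\gamma^2n^h$ if $\ell_0$, and then $n$, is large. Markov's inequality gives the stated probability.

It remains to show that every nonempty line of a derivation in the remaining terms is a parquet, since its boundary is then nonempty. Let $X,X'$ be parquets in the remaining terms, and let $Z=X\sd X'\ne\emptyset$ satisfy $|\partial Z|\le d$. Since $|X\cup X'|\le2\ell_0$, every nonempty subset of $X\cup X'$ has $\delta\ge d$. In particular $\delta(Z)=|\partial Z|=d$, and all degrees in $Z$ are at most $2$.

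There is a derivation in $X\cup X'$ ending with $Z$. By Lemma \ref{retract}, its intersection with $Z$ is a derivation in $Z$. Form the multigraph of $Z$, with one extra vertex to which the $d$ boundary variables are attached. By Lemma \ref{tangle} it has width at most $d$. Rooting its tree at the extra vertex, we see that $Z$ is built from single terms by disjoint unions of sets whose boundaries have size at most $d$, hence exactly $d$. So $Z$ is a parquet.
\end{proof}

Consider families of unit vectors $v_A$, indexed by the $h$-subsets of $\{1,\dots,n\}$, such that for disjoint $A,B$ the number $\xi_{A\cup B}:=\langle v_A,v_B\rangle$ depends only on $A\cup B$. Let $D(f)$ be the minimum, over all such families, of
\[
\sum_{\alpha\text{ main}}(1-\eps_\alpha\xi_\alpha).
\]

\begin{lemma}\label{above}
If $c>c_d$, then there is $\eta_0>0$ such that whp $D(f)\ge\eta_0n^h$.
\end{lemma}

\begin{proof}
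We use sprinkling as in \cite{AKS}, and Grothendieck's inequality as in \cite{GV}. Choose $z_1>d!\,c_d$ and $z_2>0$ with $z_1+z_2<z$. Colour some of the main terms at random, so that the $d$-sets are, independently, red with probability $z_1n^{-h}$, blue with probability $z_2n^{-h}$, and otherwise uncoloured or absent. By Lemma \ref{parquet}(2) there is $\theta>1$ such that $\Lambda:=Y_\ell z_1^\ell\ge\theta^\ell$ for infinitely many $\ell$. We fix one large such $\ell$ in Step 1.

\emph{Step 1: a graph on the $h$-sets.} Consider the red parquets with $\ell$ terms. Call two different ones $X,X'$ \emph{close} if they have at least $h$ variables in common. Then $\delta(X\cup X')\le d$. This is immediate if $X\cap X'=\emptyset$, and follows from submodularity and Lemma \ref{parquet}(1) otherwise. By (\ref{crude}), the expected number of close pairs is at most $\ell^{C\ell}n^h$. In particular the number of parquets has variance $O(n^h)$, so whp it is $(1+o(1))\Lambda n^h/d!$.

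If $X\ne X'$ and $\partial X=\partial X'$, then
\[
\delta(X\cup X')\le\delta(X)+\delta(X\sd X')-\delta(X\setminus X')\le d+0-d=0,
\]
so the expected number of such pairs is $O(1)$. Discard the parquets in such pairs, and also those which are close to at least $N:=\lceil100\,d!\,\ell^{C\ell}\rceil$ others. With probability at least $0.9-o(1)$, at least $\Lambda n^h/(2\,d!)$ parquets remain.

For each remaining $X$, choose a partition $\partial X=A\cup B$ into $h$-sets, and join $A$ to $B$ by an edge of sign $\eps(X)$. This gives a simple graph with degrees at most $N$, and each term is used by at most $N$ edges. Let $n_j$ be the number of vertices of degree at least $j$. Since $\sum_{j=1}^Nn_j\ge\Lambda n^h/d!$, some $j\le N$ satisfies
\[
j\,n_j\ge Qn^h,\qquad Q:=\frac{\Lambda}{d!\,(1+\log N)}.
\]
As $\log N=O(\ell\log\ell)$, we can fix $\ell$ so that $Q\ge400\kappa/z_2$.

Take a maximal set of vertices of degree at least $j$ whose closed neighbourhoods are disjoint. Call them \emph{centres}, and let $J$ be their number. Let $U$ be the set of vertices within distance $2$ of a centre. Then $|U|\ge jJ$ and $|U|\ge n_j$, so
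\[
|U|^2\ge QJn^h,\qquad |U|\ge Qn^h/N .
\]
For each $A\in U$ fix a path of length at most $2$ to a centre $A^*$, and let $\pi(A)$ be the product of the signs on this path.

\emph{Step 2: the blue terms.} For large $n$, at least $|U|^2/(3\kappa)$ of the $d$-sets which are not red are disjoint unions of two members of $U$. Let $\mathcal B$ be the set of blue terms among them, and write $\alpha=A_\alpha\cup B_\alpha$ accordingly. Whp
\[
k:=|\mathcal B|\ge z_2|U|^2/(4\kappa n^h).
\]
Thus $k\ge100J$, and $k$ is at least a constant multiple of $n^h$.

The blue signs are independent of everything chosen so far. By Hoeffding's inequality, except with probability $4^Je^{-k/32}=o(1)$, we have
\[
\sum_{\alpha\in\mathcal B}\eps_\alpha\pi(A_\alpha)\pi(B_\alpha)\,\sigma(A_\alpha^*)\,\sigma'(B_\alpha^*)\le k/4
\]
for all $\pm1$-valued functions $\sigma,\sigma'$ on the centres. Since the real Grothendieck constant is less than $2$, all families of unit vectors then satisfy
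\begin{equation}\label{groth}
\sum_{\alpha\in\mathcal B}\eps_\alpha\pi(A_\alpha)\pi(B_\alpha)\langle v_{A_\alpha^*},v_{B_\alpha^*}\rangle\le k/2 .
\end{equation}
Also, by Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{load}
\sum_{|A|=h}\#\{\text{blue terms containing }A\}^2\le Cn^h .
\end{equation}

\emph{Step 3: the contradiction.} Assume all these events, and suppose that a family $(v_A)$ shows $D(f)\le2\eta_0n^h$. For a parquet $X$ with $\partial X=A\cup B$, the number $\rho(X):=\|v_A-\eps(X)v_B\|$ does not depend on the partition into $h$-sets. The triangle inequality and induction give $\rho(X)\le\sum_{\alpha\in X}\rho(\{\alpha\})$.

Call a term \emph{bad} if $\rho(\{\alpha\})>1/(40\ell)$. Call $A\in U$ \emph{bad} if an edge of its path uses a bad term. Since $\rho(\{\alpha\})^2=2(1-\eps_\alpha\xi_\alpha)$, there are $O(\eta_0n^h)$ bad terms. Each makes at most $O(N^2)$ vertices bad, so there are $O(\eta_0n^h)$ bad vertices. The implied constants do not depend on $\eta_0$. By (\ref{load}) and Cauchy--Schwarz, only $O(\sqrt{\eta_0}\,n^h)$ blue terms contain a bad vertex.

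So, if $\eta_0$ is small, then for at least $0.95k$ terms $\alpha\in\mathcal B$ none of $\alpha$, $A_\alpha$, $B_\alpha$ is bad. For these terms
\[
\|\pi(A_\alpha)v_{A_\alpha^*}-\eps_\alpha\pi(B_\alpha)v_{B_\alpha^*}\|\le\frac{4\ell+1}{40\ell}\le\frac18,
\]
and the summand in (\ref{groth}) exceeds $0.99$. This contradicts (\ref{groth}).

Hence $D(f)>2\eta_0n^h$ with probability at least $0.8-o(1)$. Resampling the presence and the sign of one $d$-set changes $D(f)$ by at most $2$, and changes it with probability at most $2p$. By the Efron--Stein inequality, $D(f)$ has variance $O(n^h)$. Therefore whp $D(f)\ge\eta_0n^h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
We may assume $f(0)=0$. Let $b$ be the size of the blocks, and let $T:=\sum_{\alpha\text{ main}}|f_\alpha|$. By Chernoff bounds, the following hold whp, uniformly in $i$. The sum $T$ is asymptotic to its mean, which has order $n^h$. The variable $x_i$ lies in $O(n^{h-1})$ main terms, whose coefficients have absolute values adding up to $(1+o(1))\,dT/n$. It lies in $O(n^{h-2}\log n)$ other monomials of $f$.

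For $u\in P$, the sum of $|f_\alpha|u^{\alpha/d}$ over the monomials which are not main is therefore at most
\[
O(n^{h-2}\log n)\sum_iu_i^{1/d}=O(n^{h-1}b^{-1/d}\log n)=o(T/b).
\]
By Lemma \ref{holder}, these monomials are negligible both in $f^\flat(u)$ and in $L(f)$, for every feasible $L$.

Put $U_i:=bu_i$, so that the average $\bar U$ of the $U_i$ is at most $1$. For a main term $\alpha$, let $\mathrm{AM}_\alpha$ and $\mathrm{GM}_\alpha$ be the arithmetic and geometric means of the $U_i$, $i\in\alpha$. Then
\[
\sum|f_\alpha|\,\mathrm{GM}_\alpha\le\sum|f_\alpha|\,\mathrm{AM}_\alpha=(1+o(1))\,\bar UT,
\]
and the left side equals $T$ when all $U_i=1$. By (\ref{sP}),
\begin{equation}\label{sval}
s(\pm f,\g)=-(1+o(1))\,T/b .
\end{equation}

(1) Apply Lemma \ref{below}. Form the functional $L$ in the proof of Theorem \ref{suff} from the remaining main terms, with all $u_i=1/b$. It is feasible, and $L(f)\le-(1-O(\gamma)-o(1))\,T/b$. The same holds for $-f$. Since $\gamma$ is arbitrary, (\ref{sval}) gives $R\to1$ in probability.

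(2) Let $\gamma>0$ be small, and suppose that a feasible $L$ has $L(f)\le-(1-\gamma)T/b$. Put $u_i:=L(x_i^d)$, so that $u\in P$. Take Gram vectors of the monomials $\x^A$, $|A|=h$, for the form $(q,q')\mapsto L(qq')$. Divide the vector of $\x^A$ by $\prod_{i\in A}u_i^{1/d}$, or leave it equal to $0$ if this product vanishes. By Lemma \ref{holder} the resulting vectors have length at most $1$. Adding mutually orthogonal components makes them unit vectors $v_A$. They form a family as in the definition of $D(f)$, and $bL(\x^\alpha)=\mathrm{GM}_\alpha\,\xi_\alpha$ for main $\alpha$. Hence
\begin{multline}\label{three}
(1-\bar U)T+\sum|f_\alpha|(\mathrm{AM}_\alpha-\mathrm{GM}_\alpha)+\sum|f_\alpha|\,\mathrm{GM}_\alpha(1-\eps_\alpha\xi_\alpha)\\
=T+bL(f)+o(T)\le2\gamma T,
\end{multline}
and the three expressions on the left are nonnegative.

Put $\zeta_i:=\sqrt{U_i}$. For distinct $i,j\in\alpha$ we have $\mathrm{AM}_\alpha-\mathrm{GM}_\alpha\ge(\zeta_i-\zeta_j)^2/d$, as one sees by replacing both $U_i$ and $U_j$ by $\zeta_i\zeta_j$. So the quadratic form
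\[
\mathcal Q(\zeta):=\sum_{\alpha\text{ main}}|f_\alpha|\binom d2^{-1}\sum_{\{i,j\}\subseteq\alpha}(\zeta_i-\zeta_j)^2
\]
satisfies $\mathcal Q(\zeta)\le2d\gamma T$. Now $\mathcal Q$ is a sum of independent positive semidefinite forms of bounded norm. On the hyperplane $\sum\zeta_i=0$, its expectation is $2\,\mathbb{E}T/(n-1)$ times the identity, and this factor is much larger than $\log n$. By the matrix Chernoff bound \cite[Theorem 1.1]{Tro}, whp its least eigenvalue on that hyperplane is at least $T/n$. Writing $\bar\zeta$ for the average of the $\zeta_i$, we obtain
\[
\frac1n\sum_i(\zeta_i-\bar\zeta)^2\le2d\gamma,\qquad \bar\zeta^{\,2}\ge\bar U-2d\gamma\ge1-(2d+2)\gamma .
\]
It follows that only $O(\gamma n)$ indices have $U_i<1/4$. So only $O(\gamma n^h)$ main terms have $\mathrm{GM}_\alpha<1/4$.

Let $\eta_0$ be as in Lemma \ref{above}. Choose $a>0$, independently of $\gamma$, so that whp at most $\eta_0n^h/4$ main terms have $|f_\alpha|<a$. Each summand in the definition of $D(f)$ is at most $2$, so (\ref{three}) gives
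\[
D(f)\le\tfrac12\eta_0n^h+O(\gamma n^h)+8\gamma T/a .
\]
For small $\gamma$ this contradicts Lemma \ref{above}. Thus whp $f^{(d)}_{\sos,\g}\ge-(1-\gamma)T/b$. Together with (\ref{sval}) and $(-f)^{(d)}_{\sos,\g}\ge s(-f,\g)$, this gives $R\ge2/(2-\gamma)-o(1)$.
\end{proof}

\begin{rem}\

(1) There is no conflict with the experiments in \cite{GM2}. Since $c_4\approx0.0084$, the threshold $c_4n^2$ for quartics is less than $1$ when $n\le10$, whereas it is about $8.4\cdot10^5$ when $n=10^4$. The theorems are asymptotic, and we give no estimate for how large $n$ must be.

(2) Theorems \ref{law} and \ref{threshold} say nothing about the limits at the critical values themselves. The threshold for the relative error with respect to $f^{(w)}_{\sos,\g}$, $w>d$, and the limiting value of $R$ for $c>c_d$, are not determined here.
\end{rem}

\end{document}
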